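# Energy-Continuous Lyapunov Functionals of Fixed Degree Fail for Plane Shear Flows at Large Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-of-squares method of Goulart and Chernyshenko proves global stability of a flow with a functional that is polynomial in finitely many mode amplitudes and in the energy of the remainder. Applications have mostly kept the degree at four and added modes. We prove that adding modes cannot replace raising the degree. For every smooth nonconstant shear flow in a two-dimensional periodic channel, and every degree $D$, there is a finite Reynolds number beyond which no Lyapunov functional of degree at most $D$ is continuous in the energy norm. The result covers plane Couette flow, allows no-slip or free-slip walls, and is independent of the number and choice of modes. The proof gives no numerical value for the limit.

We also construct functionals of the same form, of degree $O(Re^2)$, at every $Re\ge1$ for two-dimensional zero-flux perturbations of sinusoidal shear between free-slip walls. For this globally stable flow the least degree is therefore always finite, and tends to infinity with $Re$.

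## 1 Background and problem statement

This paper establishes a limit on the polynomial Lyapunov method for fluid flows introduced in [1]. We work in the channel $\Omega=(\mathbb R/L\mathbb Z)\times(0,1)$, with a base flow $\bar u=U(x_2)e_1$ maintained by wall motion, a pressure gradient or a body force. With $\nu=1/Re$, velocity perturbations obey
$$\partial_tu+\nabla p=F(u):=\nu\Delta u-u\cdot\nabla u-S(u,\bar u),\qquad \nabla\cdot u=0,\tag{1}$$
where $S(u,v)=u\cdot\nabla v+v\cdot\nabla u$. The walls may be no-slip or free-slip.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\nabla^\perp=(-\partial_2,\partial_1)$. Let $H=\nabla^\perp H^1_0(\Omega)$ be the space of solenoidal fields that are tangent to the walls and have zero flux. Let $P$ be the orthogonal projection onto $H$, and put $\mathcal D=\nabla^\perp C_c^\infty(\Omega)$.

Fields in $\mathcal D$ satisfy either boundary condition. For them $F(u)$ has zero mean, so the initial rate of change is $PF(u)$, whether the flux or the pressure gradient is held fixed.

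### 1.1 Polynomial Lyapunov functionals

An *energy-continuous polynomial* of degree at most $D$ is a functional
$$V(u)=\sum_{j=1}^DV_j(u,\dots,u),\tag{2}$$
where each $V_j$ is a bounded symmetric $j$-linear form on $H$. We extend the forms to $L^2$ by applying $P$ to each argument, and denote the gradient of $V$ by $g(u)\in H$. We call $V$ a *Lyapunov functional* if
$$V(u)>0,\qquad \langle g(u),F(u)\rangle\le0\qquad\text{for all } u\in\mathcal D\setminus\{0\}.\tag{3}$$
These conditions are weaker than those imposed in stability proofs, which strengthens a nonexistence result.

The functionals of [1] are polynomials $V(a,q^2)$, where $a_i=\langle u,u_i\rangle$ for finitely many orthonormal modes and $q^2=(\|u\|^2-|a|^2)/2$. They all have the form (2), with $q^2$ counted as degree two.

The method was first applied to a full Navier–Stokes system in [2]. Fuentes, Goluskin and Chernyshenko [3] used quartic functionals to pass the energy stability limit of two-dimensional Couette flow, reaching $Re=252.4$ at the period where that limit is $177.2$. Their thresholds rose as modes were added. Quartic functionals have since been found for Poiseuille flow [4] and given a simpler analytical form [5]. Numerical evidence suggests that two-dimensional Couette flow is globally stable at every $Re$; see [3,5]. It is therefore natural to ask whether degree four, or any fixed degree, suffices once enough modes are used.

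### 1.2 A limit for every degree

**Theorem 1.** *Let $U\in C^\infty[0,1]$ be nonconstant, and fix $L>0$ and $D\ge1$. There is a finite $Re_D$, depending only on $U$, $L$ and $D$, such that for $Re>Re_D$ no energy-continuous polynomial of degree at most $D$ satisfies (3).*

The theorem concerns the exact Lyapunov inequality. Sharper bounds on the unmodeled modes, or better tests for positivity, cannot evade it. By restriction it also applies to functionals for three-dimensional perturbations in a periodic box.

The next result shows that the obstruction can be due to the degree alone.

**Theorem 2.** *Let $U=\cos\pi x_2$, with free-slip walls and two-dimensional perturbations of zero flux. For each $Re\ge1$ there is a polynomial $V(a,q^2)$ of degree at most $C_LRe^2$ such that $V(0)=0$, $V\ge\|u\|^2$ and $\dot V\le-c_L\nu\|u\|^2$. Hence the flow is globally stable at every such $Re$. By Theorem 1, the least degree of an energy-continuous polynomial Lyapunov functional tends to infinity with $Re$.*

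Up to scaling, this is the base flow of the numerical example in [1]. Its global stability in two dimensions follows from the classical enstrophy argument [6,7].

Lower bounds on Lyapunov degree are known for specially constructed ordinary differential equations [8,9]. For a globally stable Navier–Stokes flow we know of no earlier obstruction beyond the quadratic case that is independent of the modes.

Our starting point is the heuristic in [1] that the leading term of $V$ must be an inviscid invariant. That paper draws no conclusion in two dimensions, where there are infinitely many invariants. We need a statement that is uniform over sequences of functionals with unboundedly many modes, which could concentrate at small scales or at the walls. We exclude this by a rescaling argument modeled on Simon's proof of the Schauder estimates [10]. The use of eddies to transfer momentum within a shear flow, at little cost in the energy norm, is in the spirit of Shnirelman [11].

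Section 2 states the uniform bounds. Section 3 identifies the leading term of a limiting functional, and Section 4 completes the proof of Theorem 1. Section 5 proves Theorem 2. The longer estimates are in the appendices.

## 2 Bounds Independent of the Number of Modes

Fix $s=1/(20D)$ and assume $0<\nu\le1$. Outside Section 5, constants $c,C>0$ may depend on $U$, $L$, $D$ and fixed test functions. They never depend on $V$ or $\nu$.

A *bump* of scale $\ell\le\min(1,L)/10$ is a smooth vector field supported in a closed disc of radius $\ell$ whose centre is at least $2\ell$ from the walls. Its *size* is measured by
$$[v]_m=\max_{k\le m}\ell^{k+1}\|\nabla^kv\|_\infty .$$
It is a *unit* bump if $[v]_5\le1$, in which case $\|v\|\le C$. An *eddy* is a solenoidal bump. Eddies span $\mathcal D$.

Define
$$N_j=\sup\ \ell^s|V_j(u_1,\dots,u_j)|,$$
where the $u_i$ range over unit eddies and $\ell$ is their smallest scale. Define $N_j'$ in the same way, except that $u_j$ may be any unit bump and must have the smallest scale. Energy continuity gives $N_j\le N_j'<\infty$. We assume (3) and normalize $V$ so that $\max_jN_j'=1$.

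**Lemma 1.** *Let $u_i$ be eddies and let $v$ be a bump of scale $\lambda$, all scales being at least $\ell$. Then*
$$\begin{aligned}|V_j(u_1,\dots,u_j)|&\le CN_j\,\ell^{-s}\textstyle\prod_i[u_i]_3,\\ |V_j(u_1,\dots,u_{j-1},v)|&\le CN_j'\,(\lambda/\ell)\,\ell^{-s}[v]_3\textstyle\prod_i[u_i]_3 .\end{aligned}\tag{4}$$

Because of the pressure, $Pv$ reaches the walls even when $v$ does not. The Lyapunov inequality nevertheless allows us to replace it by eddies.

**Lemma 2.** *Let $v$ be a unit bump of scale $\lambda$, and let $0<10\delta\le\ell\le\lambda$. There are finitely many eddies $h_k$ such that*
$$\Big|V_j\Big(u_1,\dots,u_{j-1},v-\sum_kh_k\Big)\Big|\le C(\delta/\ell)^{1/5}\ell^{-s}\tag{5}$$
*for all unit eddies $u_i$ of scale at least $\ell$. For every $m$ they satisfy $\sum_k[h_k]_m\le C_m[v]_{m+2}\log(\lambda/\delta)$. The scale of $h_k$ is at least $c\delta$ and at least $c\min(\lambda,d_k)$, where $d_k$ is the distance from its centre to the walls.*

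Both lemmas are proved in Appendix A. Taking $\lambda=\ell$ and $\delta=\eta\ell$ gives
$$N_j'\le CN_j\,\eta^{-s}\log(1/\eta)+C\eta^{1/5},\qquad 0<\eta\le 1/10.\tag{6}$$
Taking $\delta=\ell/10$ gives, for unit arguments of scale at least $\ell$,
$$|V_j(u_1,\dots,u_{j-1},v)|\le C\ell^{-s}\log(10\lambda/\ell).\tag{7}$$

We will also need eddies with a prescribed Reynolds stress. Let $b$ depend on $x_1$, let $\rho$ and $\vartheta$ depend on $x_2$, and put $h=\nabla^\perp(b\rho\cos\vartheta+b'\rho\sin\vartheta)$. If $b$ is periodic or compactly supported, then
$$\int h_1h_2\,dx_1=-\rho^2\vartheta'\int (b')^2dx_1.\tag{8}$$
With $\rho$ compactly supported, the right side can be made equal to any smooth compactly supported function of $x_2$.

## 3 Behavior of the Leading Term

Suppose that Theorem 1 fails. Then there are normalized Lyapunov functionals $V^n$ of degree at most $D$ for viscosities $\nu_n\to0$. We pass to subsequences without further comment.

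### 3.1 Approximate inviscid invariance

Let $J$ be the largest index for which $N_J'$ has a positive limit. By (6) with small fixed $\eta$, the limit of $N_J$ is also positive. Choose unit eddies $u_1^n,\dots,u_J^n$, with smallest scale $\ell_n$, such that
$$\ell_n^s|V_J^n(u_1^n,\dots,u_J^n)|\ge c.$$
Their rescaled profiles converge in $C^3$. By (4) we may replace these profiles by fixed smooth ones, decreasing $c$ if necessary.

The polynomials $t\mapsto\ell_n^sV^n(\sum_it_iu_i^n)$ converge to a nonnegative polynomial of degree exactly $J$. Hence $J$ is even. Fix a vector $t$ at which the leading part of this polynomial is nonzero.

Now let $u$ be any combination of at most $D+1$ unit eddies of scale at least $\ell$, with coefficients in $[-1,1]$. Each term of $F(u)$ is a bump of some scale $\lambda\ge\ell$ with $[\,\cdot\,]_3\le C\lambda^{-2}$. Apply (3) to $\pm Au$ with $A\ge1$. Since $J+1$ is odd, (4) gives
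$$\ell^{2+s}|V_J^n(u,\dots,u,u\cdot\nabla u)|\le C\Big(A^{-1}+A^D\max_{j>J}N_j'\Big),$$
where an empty maximum is zero. Letting $A$ grow slowly with $n$, we obtain
$$\sup_{\ell,u}\ \ell^{2+s}|V_J^n(u,\dots,u,u\cdot\nabla u)|\longrightarrow0.\tag{9}$$
By polarization the same holds for the associated symmetric $(J+1)$-linear form on unit eddies.

### 3.2 Exclusion of small scales

There are two cases.

*(a) $\ell_n$ is bounded below.* Put $X=\Omega$, $z^n=0$ and $W^n(u)=V_J^n(u,\dots,u)$.

*(b) $\ell_n\to0$.* Magnify lengths by $1/\ell_n$ and rescale velocities so as to preserve the $L^2$ norm. Put $W^n(u)=\ell_n^sV_J^n(u,\dots,u)$. Sizes are unchanged, and (4), (5), (7) and (9) hold for $W^n$ in the new units.

In case (b), let $z^n$ be the part of $\sum t_iu_i^n$ formed by the eddies whose magnified scales tend to infinity. Group the other eddies according to whether their mutual distances stay bounded. Around each group the domain converges to a plane or a half-plane; for a half-plane we place the origin on the wall. Let $X$ be the disjoint union of these open sets. Every compact subset of $X$ embeds in the magnified channel for large $n$.

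In either case put $\mathcal D(X)=\nabla^\perp C_c^\infty(X)$. By (4) and a diagonal argument, the limits
$$W^\infty(u)=\lim W^n(z^n+u),\qquad G(u)=\lim\nabla W^n(z^n+u)$$
exist for all $u\in\mathcal D(X)$, the second in distributions on $X$. The first is a continuous polynomial, and $DW^\infty(u)[h]=\langle G(u),h\rangle$ for $h\in\mathcal D(X)$. The fields $\sum t_iu_i^n-z^n$ converge to some $u_*$ with $W^\infty(u_*)\ne0$.

**Lemma 3.** *For every $u\in\mathcal D(X)$, on each component of $X$ the field $G(u)$ is a real multiple of $u$ plus a constant vector.*

The proof is in Appendix B. Constant vectors are orthogonal to $\mathcal D(X)$. Thus $W^\infty$ is constant along every smooth path that preserves the energy in each component.

In case (b), the dilations $u_\tau=\tau^{-1}u_*(\cdot/\tau)$ form such a path. But (4) gives $|W^\infty(u_\tau)|\le C\tau^{-s}$, which tends to zero as $\tau\to\infty$. So case (b) is impossible.

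We are therefore in case (a). By (4), the full functionals $V^n$ converge on $\mathcal D$ to a polynomial $V^\infty\ge0$ with $V^\infty(0)=0$. Their gradients converge in distributions to $g^\infty$. The leading part $W^\infty$ is homogeneous and constant on energy spheres, so
$$V^\infty(u)=c_*\|u\|^J+\text{terms of lower degree},\qquad c_*\ne0.\tag{10}$$

## 4 Restriction to Parallel Flows

We now show that $V^\infty$ vanishes on a line, which contradicts (10).

Write $y=x_2$, and put $\mathcal V(\psi)=V^\infty(\nabla^\perp\psi)$ for $\psi\in C_c^\infty(0,1)$. Let $F_0$ denote $F$ with $\nu=0$. Two inequalities survive the limit:
$$\langle g^\infty(u),F_0(u)\rangle\le0\quad(u\in\mathcal D),\qquad D\mathcal V(\psi)[\psi'']\le0.\tag{11}$$
The second holds because $F(u)=\nu_n\Delta u$ for a parallel flow, so that we can divide by $\nu_n$. The total vorticity of such a flow is $\mu=\bar\mu+\psi''$, where $\bar\mu=-U'$.

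### 4.1 Layers without shear

Suppose that $\mu=0$ on an open interval, so that the total velocity there is a constant $ke_1$. Let $u=\nabla^\perp\psi$, and let $h\in\mathcal D$ have its stream function supported in this layer. Then
$$F_0(u+th)=-tk\,\partial_1h-t^2h\cdot\nabla h.$$

Average the first inequality of (11) over streamwise translates of $h$. The first term is a total derivative with respect to the translation and drops out. Now divide by $t^2$ and let $t\to0$.

The streamwise average of $h\cdot\nabla h$ is $\beta'e_1$ plus a gradient, where $\beta$ is the average of $h_1h_2$. By (8), $\beta$ is arbitrary, and in particular can be replaced by $-\beta$. Hence
$$D\mathcal V(\psi)[\beta]=0\quad\text{whenever }\mu=0\text{ near }\operatorname{supp}\beta.\tag{12}$$

### 4.2 The form of the derivative

For $\psi_i$ supported in a fixed compact subset of $(0,1)$, the multilinear forms of $\mathcal V$ satisfy
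$$|\mathcal V_j(\psi_1,\dots,\psi_j)|\le C\prod_i\|\psi_i''\|_{L^1}^{1-s}\|\psi_i'''\|_{L^1}^s.\tag{13}$$
To see this, use the dyadic decomposition of Appendix A, Part I. The term of scale $\ell$ in $\nabla^\perp\psi_i$ is a sum of eddies of total size at most $C\min(\|\psi_i''\|_{L^1},\ell\|\psi_i'''\|_{L^1})$. Multiplying by $\ell^{-s}$ and summing gives (13).

Consequently $\mathcal V$ extends to functions with $\psi''$ of bounded variation. The extension is continuous along sequences for which $\psi''$ converges in $L^1$ with bounded total variation.

Choose an open interval $I$, with $\bar I\subset(0,1)$, on whose closure $\bar\mu\neq0$. Let $\theta\in C_c^\infty(0,1)$ equal one near $\bar I$. For $\mu\in C^\infty(\bar I)$ define
$$\psi_\mu(y)=\tfrac12\theta(y)\int_I|y-y'|(\mu-\bar\mu)(y')\,dy',\qquad \mathcal F(\mu)=\mathcal V(\psi_\mu)=\sum_{j\le D}\mathcal F_j(\mu,\dots,\mu).$$
On $I$ this flow has total vorticity $\mu$. Also $\psi_{\bar\mu}=0$, and $\psi_{\mu+\beta''}=\psi_\mu+\beta$ for $\beta\in C_c^\infty(I)$.

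Approximate the indicator of $I$ by smooth cutoffs, apply (12), and polarize. This gives $\mathcal F_j(\beta'',\mu_2,\dots,\mu_j)=0$ whenever the $\mu_i$ vanish near $\operatorname{supp}\beta$. The distribution kernel of $\mathcal F_j$ is therefore annihilated by each $\partial_i^2$ wherever its arguments are distinct. On $y_1<\dots<y_j$ it is thus a polynomial that is affine in each variable. Let $T_j$ be the symmetric extension of this polynomial, which is continuous on $\bar I^j$.

The kernel has no additional part on the diagonals. Indeed, cut each $\mu_i\in C_c^\infty(I)$ into pieces of length $\eta$. Only $O(\eta^{1-j})$ of the resulting products contain two pieces with intersecting supports. By (13), each of these contributes $O(\eta^{j(1-s)})$. Their total $O(\eta^{1-js})$ tends to zero. Hence $\mathcal F_j$ is integration against $T_j$, and by continuity this remains true on $C^\infty(\bar I)$.

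As a function of $y_1$, the kernel $T_j$ is continuous and piecewise affine, with corners only at $y_2,\dots,y_j$. Two integrations by parts give
$$D\mathcal F(\mu)[\beta'']=\int_I\beta(y)\,\mu(y)\,\kappa(y;\mu)\,dy,\tag{14}$$
where
$$\kappa(y;\mu)=\sum_{j\ge2}j(j-1)\int_{I^{j-2}}\sigma_j(y,y_3,\dots,y_j)\,\mu(y_3)\cdots\mu(y_j)\,dy_3\cdots dy_j .$$
Here $\sigma_j$ is the jump of $\partial_1T_j$ at $y_1=y_2=y$, which is a bounded function. In particular, weak-star convergence of $\mu$ in $L^\infty$ implies bounded almost everywhere convergence of $\kappa(\cdot;\mu)$.

### 4.3 Completion of the proof of Theorem 1

Take $\psi,\chi\in C_c^\infty(I)$ and put $\mu=\bar\mu+\psi''$. Apply the second inequality of (11) to $\psi+m^{-2}\chi\cos my$, and let $m\to\infty$. By (14),
$$\int_I\kappa(y;\mu)\big(\psi''\mu+\tfrac12\chi^2\big)\,dy\le0.$$
Since $\chi$ is arbitrary, $\kappa(\cdot;\mu)\le0$ almost everywhere.

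Now choose a nonzero $\beta\in C_c^\infty(I)$ with $\beta\bar\mu\ge0$. For small $t\ge0$, the function $\bar\mu+t\beta''$ has the sign of $\bar\mu$. Therefore
$$\frac d{dt}\mathcal V(t\beta)=\int_I\beta\,(\bar\mu+t\beta'')\,\kappa(y;\bar\mu+t\beta'')\,dy\le0.$$
But $\mathcal V\ge0$ and $\mathcal V(0)=0$. The polynomial $t\mapsto\mathcal V(t\beta)$ thus vanishes on an interval, and hence identically. This contradicts (10). ∎

## 5 An Example That Is Stable at Every Reynolds Number

We now prove Theorem 2. Constants in this section depend only on $L$.

Let $A$ be the free-slip Stokes operator on $H$. Its lowest eigenvalue $\lambda_1=\pi^2$ is simple, with eigenfunction $\bar u$. The total velocity $w=\bar u+u$ satisfies
$$\partial_tw+P(w\cdot\nabla w)=-\nu A(w-\bar u).$$

For a large cutoff $K$, let $m(\lambda)=(\min(\lambda,K^2)-\lambda_1)/K^2$. Define
$$E=\|w\|^2,\quad Z=\langle Aw,w\rangle,\quad Y=\langle m(A)w,w\rangle,\quad \Gamma=\langle Am(A)w,w\rangle,$$
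and put $Z_0=\lambda_1\|\bar u\|^2$. Both $E$ and $Y$ are polynomials in $(a,q^2)$, with the eigenfunctions of eigenvalue at most $K^2$ as modes. We have $Y\le E$, $K^2Y\le Z$ and $\lambda_1Y\le\Gamma\le Z$. Moreover,
$$\begin{gathered}\dot E\le-\nu(Z-Z_0),\qquad \frac d{dt}\|u\|^2\le-2\nu\lambda_1\|u\|^2+C\min(K^2Y,\|u\|^2),\\ \dot Y\le-2\nu\Gamma+C\big(Y^{1/2}+E^{1/2}/K\big)\Gamma.\end{gathered}\tag{15}$$

The first inequality follows from the energy balance. The second holds because energy production involves only the part of $u$ that depends on $x_1$.

For the third, reflect the flow to a torus. A Fourier triad $k+l+n=0$ with $|k|\le|l|\le|n|$ enters $\dot Y$ through the product of its three stream function amplitudes. Writing $m_k=m(|k|^2)$, the coefficient is proportional to
$$(k\times l)\big[(|n|^2-|l|^2)(m_l-m_k)-(|l|^2-|k|^2)(m_n-m_l)\big].$$
The bracket vanishes unless $|k|<K<|n|$. In that case $|l|>K/2$ and the bracket is $O(|k||l|)$. By the Schwarz inequality, the sum over triads is at most
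$$C\sum_{|k|<K}|k||\hat w_k|\sum_{|l|>K/2}|\hat w_l|^2\le CK(E+K^2Y)^{1/2}K^{-2}\Gamma,$$
which proves (15).

### 5.1 Bounded energies

Put $E_0=8\|\bar u\|^2$. If $E\le2E_0$ and $K\ge C/\nu$, then (15) gives $\dot Y\le-\nu\Gamma+C_1\nu^{-1}Y\Gamma$. Let
$$\Phi=Y+\varphi(E)Y^2,\qquad \varphi(E)=M(1+E)^M,\qquad M=\lceil4C_1(1+2E_0)\nu^{-2}\rceil.$$
In this range of $E$ we have $2\nu\varphi\ge C_1/\nu$ and $\nu\varphi'\ge4C_1\varphi/\nu$. Using $\Gamma\le Z$, we obtain
$$\dot\Phi\le-\nu\Gamma+\nu\varphi'Y^2(Z_0-Z/2).$$

The last term is positive only if $Z<2Z_0$, and then $Y^2\le C\Gamma/K^2$. Choosing $K=\exp(C/\nu^2)$ with $C$ large therefore ensures $\dot\Phi\le-\nu\Gamma/2$. For large $C_2$, the functional
$$V_{\rm I}=\|u\|^2+C_2\nu^{-1}K^2\Phi$$
satisfies $\dot V_{\rm I}\le-2\nu\lambda_1\|u\|^2$ whenever $E\le2E_0$.

### 5.2 Large energies

If $E\ge E_0/2$, then $Z\ge4Z_0$ and $\|u\|^2\ge E/4$. For $E\ge2E_0$, (15) gives the crude bound
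$$\dot V_{\rm I}\le e^{C/\nu^2}(E/E_0)^{M+2}Z.$$

Let $V_{\rm II}=\|u\|^2(E/E_0)^N$ with $N\ge C/\nu$. By (15),
$$\dot V_{\rm II}\le\begin{cases}-\frac{N\nu}{16}(E/E_0)^NZ,&E\ge E_0/2,\\ CN2^{-N}\|u\|^2,&E\le E_0/2.\end{cases}$$

Take $N=\lceil C_3\nu^{-2}\rceil$ with $C_3$ large. Then $V=V_{\rm I}+V_{\rm II}$ satisfies $\dot V\le-c\nu\|u\|^2$ at all energies. It vanishes at $u=0$, is at least $\|u\|^2$, and has degree $O(\nu^{-2})$. ∎

This example also shows that energy continuity cannot be dropped from Theorem 1. The nonlinear term conserves $\langle(A-\lambda_1)w,w\rangle$, which equals $\langle(A-\lambda_1)u,u\rangle$. Hence $\|u\|^2+C\nu^{-1}\langle(A-\lambda_1)u,u\rangle$ is a quadratic Lyapunov functional at every $Re$. It contains the enstrophy, and so is not of the form $V(a,q^2)$.

## 6 Conclusions

For each smooth nonconstant shear flow in a channel of fixed period, energy-continuous Lyapunov functionals of a given degree exist only up to a finite Reynolds number. In particular, quartic functionals $V(a,q^2)$ cannot prove that two-dimensional Couette flow is globally stable at every Reynolds number, however many modes they use. The theorem does not decide whether that flow is in fact always stable.

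The proof is by compactness and gives no growth rate for the least degree. For sinusoidal shear, that degree is unbounded and at most $O(Re^2)$. The functionals giving the upper bound were verified directly, and we have not shown that they pass a particular sum-of-squares relaxation. The true growth rate, and the best value of $Re_4$ for Couette flow, remain open.

## Appendix A. Proofs of the uniform bounds

### Part I – Proof of Lemma 1

Let $\omega$ be a smooth function supported in the unit disc, with integral one and vanishing moments of orders one to three. Let $v$ be a bump of scale $\lambda$. Denote by $\omega_k$ the mass-preserving rescaling of $\omega$ to radius $\lambda_k=2^{-k-3}\lambda$, and write
$$v=\omega_0*v+\sum_{k\ge0}(\omega_{k+1}-\omega_k)*v.$$

By Taylor's formula, the derivatives of order $m$ of the $k$th term are $O([v]_3\lambda^{-1}8^{-k}\lambda_k^{-m})$. A partition of unity cuts this term into $O(4^k)$ bumps of scale $\lambda_k$, whose sizes $[\,\cdot\,]_5$ total $O(4^{-k}[v]_3)$. If $v$ is an eddy, perform the same steps on its stream function. The pieces are then eddies, with the same total size.

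These series converge in $L^2$, so they may be substituted into $V_j$. This gives the first bound in (4).

For the second bound, first cut each piece of $v$ further, until it has the smallest scale in its term. Reducing a scale by a factor $R$ multiplies the total size by $O(R)$. The resulting sum converges because
$$\sum_{k_1,\dots,k_j}2^{(1+s)\max k_i}\prod_i4^{-k_i}<\infty.\qquad∎$$

### Part II – A layer next to the wall

Let $u$ be a combination of at most $D$ unit eddies of scale at least $\ell$, with coefficients in $[-1,1]$. Call $a(x_1)$ *admissible* if it is supported in an interval of length $O(\ell)$ and $|a^{(k)}|\le C_k\ell^{-1-k}$ for all $k$. For $\eta=\delta/\ell\le1$ put
$$I_\Theta(\delta)=\langle g(u),a(x_1)\Theta(x_2/\delta)e_1\rangle.$$
We claim that
$$|I_\Theta(\delta)|\le C_\Theta\,\eta^{1/5}\ell^{-s}\tag{A.1}$$
for every smooth $\Theta$ on $[0,\infty)$ that is supported in $[0,2]$ and constant near zero. We may assume $a\ge0$, since every admissible function is a difference of two nonnegative ones.

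Fix a field $h$ whose stream function has compact support in the open upper half-plane, and put $h_\xi(x)=\delta^{-1}h((x-\xi e_1)/\delta)$. For small $\eta$ its support is disjoint from that of $u$. Hence
$$F(u+th_\xi)=F(u)-tS(h_\xi,\bar u)+\nu t\Delta h_\xi-t^2h_\xi\cdot\nabla h_\xi .$$

Let $|t|\le1$. By (4), the first two terms pair with $g(u+th_\xi)$ to give $O(\eta\delta^{-2-s})$. In the other two, replacing $g(u+th_\xi)$ by $g(u)$ costs $O((\nu t^2+|t|^3)\delta^{-2-s})$. Thus (3) gives
$$\delta^{2+s}\langle g(u),\nu t\Delta h_\xi-t^2h_\xi\cdot\nabla h_\xi\rangle\le C(\eta+\nu t^2+|t|^3).$$

If $\nu\le\eta^{1/4}$, add the inequalities for $t=\pm\eta^{1/4}$ to obtain
$$-\delta^2\langle g(u),h_\xi\cdot\nabla h_\xi\rangle\le C\eta^{1/4}\delta^{-s}.\tag{A.2}$$
If $\nu>\eta^{1/4}$, take $t=\pm\eta^{1/2}$ and bound the quadratic term by (4). This gives
$$\delta^2|\langle g(u),\Delta h_\xi\rangle|\le C\eta^{1/4}\delta^{-s}.\tag{A.3}$$

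We integrate these inequalities against $a(\xi)$. For a fixed $f$ of compact support in the half-plane, write $\bar f=\int f\,dx_1$. Then
$$\int a(\xi)\,\delta^{-1}f((x-\xi e_1)/\delta)\,d\xi=a(x_1)\bar f(x_2/\delta)+\text{remainder}.$$
The remainder is a sum of bumps of scale comparable to $\delta$, with total size $O(\eta)$.

Let $\beta\in C_c^\infty(0,\infty)$. In (A.2), use (8) to arrange that $\overline{h\cdot\nabla h}=(\pm\beta''',\gamma')$, where $\gamma=\overline{h_2^2}$. The field $a\gamma'(x_2/\delta)e_2$ differs from the gradient of $\delta a\gamma(x_2/\delta)$ by another such remainder. In (A.3), choose $h$ with $\bar h=\beta'e_1$, so that $\overline{\Delta h}=\beta'''e_1$. In both cases we obtain (A.1) for $\Theta=\beta'''$ and small $\eta$, since $\eta^{1/4}\delta^{-s}\le\eta^{1/5}\ell^{-s}$.

Next suppose only that $\Theta$ vanishes near zero, and put $T\Theta(y)=\Theta(y/2)$. The function
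$$(1-T/2)(1-T/4)(1-T/8)\Theta$$
has vanishing moments of orders zero to two, so it has the form $\beta'''$. Also $I_{T\Theta}(\delta)=I_\Theta(2\delta)$, and (4) gives $I_\Theta(\delta)=O(\ell^{-s})$ when $\eta$ is bounded below.

For $0<r\le1/2$, a bound $|I(\delta)-rI(2\delta)|\le C\eta^{1/5}\ell^{-s}$ therefore implies (A.1) for $I$ by iteration, because $2^{1/5}r<1$. Three applications prove (A.1) for this $\Theta$.

Finally, a general $\Theta$ is the $L^2$-convergent sum of the functions $\Theta(2^ky)-\Theta(2^{k+1}y)$, $k\ge0$. These are dilates of a single function that vanishes near zero. Since $g(u)\in L^2$, summing the geometric series proves (A.1). The upper wall is treated in the same way.

### Part III – Proof of Lemma 2

Write $Pv=\nabla^\perp\phi$, so that $\Delta\phi=\operatorname{curl}v$ and $\phi=0$ on the walls. Let $p$ be the centre of $v$ and let $d(x)$ be the distance to the walls. Put
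$$r=\lambda+\operatorname{dist}(x,p),\qquad\rho=\min(d,r).$$
Odd reflection and the Green function of a torus give $|\nabla^k\phi|\le C_k[v]_k\,\lambda r^{-1-k}$. Integrating from the wall when $k=0$, we deduce that
$$\rho^k|\nabla^k\phi|\le C_k[v]_{k+1}\,\lambda\rho r^{-2}.$$

Let $\theta$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Cut $(1-\theta(d/\delta))\phi$ with a partition of unity on discs of radius $c\rho$ with bounded overlap. Let the $h_k$ be the velocity fields of the pieces. Their scales are as stated, and
$$\sum_k[h_k]_m\le C_m[v]_{m+2}\int_{d>\delta/2}\frac{\lambda\,dx}{\rho r^2}\le C_m[v]_{m+2}\log(\lambda/\delta).$$
For the last step, use $1/\rho\le1/r+1/d$ and $\int\lambda r^{-2}dx_1\le C\lambda/(\lambda+|x_2-p_2|)$.

It remains to estimate the part next to a wall, say the lower one. There $\phi$ is harmonic, so the bounds on all its derivatives depend only on $[v]_0$. Put $b(x_1)=\partial_2\phi(x_1,0)$ and $\Theta(y)=(y\theta(y))'$. Taylor's formula gives
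$$\nabla^\perp\big(\theta(x_2/\delta)\phi\big)=-b(x_1)\Theta(x_2/\delta)e_1+R,\qquad|\nabla^kR|\le C_kx_2^{1-k}r^{-2}.$$

The function $b$ is a combination of admissible functions whose coefficients have absolute sum at most $C\int\lambda r^{-2}dx_1\le C$. So (A.1) controls the first term.

In the layer $x_2\asymp2^{-k}\delta$, the field $R$ is a sum of bumps of that scale, with total size $O(2^{-k}\delta/\lambda)$. By (4), all these layers together contribute $O(\delta^{1-s}/\lambda)$. Hence
$$\Big|\Big\langle g(u),v-\sum_k h_k\Big\rangle\Big|\le C(\delta/\ell)^{1/5}\ell^{-s}$$
for $u$ as in Part II. Polarization in $u$ gives (5). ∎

## Appendix B. The gradient of the leading term

We prove Lemma 3 by probing $W^n$ with pairs of small eddies. Fix $u\in\mathcal D(X)$ and put $w=z^n+u$. This is a sum of a bounded number of eddies, with scales bounded below and with bounded sizes of every order. In this appendix we write $W=W^n$ and $g=\nabla W$, measure size by $[\,\cdot\,]_{10}$, and extend all forms complex-linearly.

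Let $\epsilon$ be small and put $\Lambda=\epsilon^{-3s}$. All scales below are at least $c\epsilon^2$, and at most one argument of $W$ is not solenoidal. By (7), each value of $W$ is therefore $O(\Lambda)$ times the product of the sizes of its arguments. The only nonsolenoidal bumps of unbounded scale $\lambda$ come from $w\cdot\nabla w$. We count them as having size $O(1)$, since their actual size $O(\lambda^{-2})$ absorbs the logarithm.

Put $\mathcal E(w)=DW(w)[w\cdot\nabla w]$. By (9), $\mathcal E$ and its polarizations tend to zero as $n\to\infty$ with $\epsilon$ fixed. We take $n$ so large that they are smaller than the errors displayed below.

### Part I – An identity for a pair of eddies

Let $\mathcal Z_k=\Delta^kC_c^\infty(\mathbb R^2;\mathbb C)$. For $\alpha\in\mathcal Z_1$, let $v_\alpha$ be the compactly supported solenoidal field with vorticity $\alpha$. Put $\alpha_p(x)=\epsilon^{-1}v_\alpha((x-p)/\epsilon)$. For $\zeta=\alpha\otimes\beta$ define
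$$Q_\zeta(w;p)=D^2W(w)[\alpha_p,\beta_p],\qquad M_\zeta=\int(v_\alpha\otimes v_\beta+v_\beta\otimes v_\alpha),$$
and extend both linearly to finite sums. The notation $DQ_\zeta$ means the derivative in $w$.

A trace-free matrix $A$ acts on functions of $y\in\mathbb R^2$ by $A\alpha=(Ay)\cdot\nabla\alpha$, and on tensors by the product rule. It maps $\mathcal Z_k$ into $\mathcal Z_{k-1}$, because its commutator with $\Delta$ has constant coefficients.

Let $\zeta\in\mathcal Z_2\otimes\mathcal Z_2$ and $\epsilon^{1/3}\le\delta\le1$. Allow $w$ to contain also an eddy of scale $\delta$ and bounded size. Let $\chi$ be supported in a set of diameter $O(\delta)$ inside a fixed compact subset of $X$, with $|\nabla^k\chi|\le C_k\delta^{-2-k}$. Then
$$\int\chi\,\Big\{-M_\zeta:\nabla g-w\cdot\nabla_pQ_\zeta+Q_{(\nabla w)\zeta}+DQ_\zeta[w\cdot\nabla w]\Big\}\,dp=O(\Lambda\epsilon\delta^{-3}).\tag{B.1}$$
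In the two middle terms, the coefficients $w$ and $\nabla w$ are the velocity and its Jacobian matrix at $p$.

To prove (B.1), expand
$$\begin{aligned}D^2\mathcal E[\alpha_p,\beta_p]={}&\langle g,S(\alpha_p,\beta_p)\rangle+D^2W[\alpha_p,S(w,\beta_p)]\\&+D^2W[\beta_p,S(w,\alpha_p)]+DQ_\zeta[w\cdot\nabla w].\end{aligned}$$
The integral $\int\chi(p)S(\alpha_p,\beta_p)\,dp$ equals $\operatorname{div}(M_\zeta\chi)$, up to bumps of total size $O(\epsilon\delta^{-3})$.

Replacing $w$ in $S(w,\beta_p)$ by its affine approximation at $p$ makes an error of the same size. The resulting field has the same curl as
$$-w(p)\cdot\nabla_p\beta_p+\big((\nabla w(p))\beta\big)_p .$$
Both fields are supported in a small disc, so they differ by a gradient, which $W$ annihilates. The term containing $S(w,\alpha_p)$ is treated in the same way. This proves (B.1).

### Part II – Pairs with isotropic stress

Suppose that $\zeta\in\mathcal Z_2\otimes\mathcal Z_2$ and that $M_\zeta$ is a multiple of the identity. We show that, for every vector $e$, trace-free matrix $A$ and test function $\phi$,
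$$\int\phi\;e\cdot\nabla_pQ_\zeta\,dp=O(\Lambda\epsilon^{1/3}),\qquad\int\phi\,Q_{A\zeta}\,dp=O(\Lambda\epsilon^{1/3}).\tag{B.2}$$
The bounds are uniform over bounded sets of test functions.

Take $\delta=\epsilon^{1/3}$. Let $b$ be a solenoidal field supported in the unit disc, equal on $|y|\le1/2$ to either $e$ or $Ay$. Put $b_q(x)=\delta^{-1}b((x-q)/\delta)$. Let $\sigma_\delta$ be a radial mollifier supported in the disc of radius $\delta/2$.

Apply (B.1) to $w+tb_q$ with $\chi(p)=\phi(p)\sigma_\delta(p-q)$. The first term vanishes because $g$ is solenoidal. Now $S(w,b_q)$ equals $-w(q)\cdot\nabla_qb_q$ up to a bump of bounded size. Hence, with $R(p,q)=DQ_\zeta[b_q]$, the coefficient of $t$ in the braces is
$$-b_q(p)\cdot\nabla_pQ_\zeta+Q_{(\nabla b_q(p))\zeta}-\big(w(p)\cdot\nabla_p+w(q)\cdot\nabla_q\big)R+O(\Lambda).$$

Integrate over $q$ as well as $p$. The term containing $R$ is $O(\Lambda)$ after integration by parts. This is because $R=O(\Lambda)$, while $(w(p)-w(q))\cdot\nabla\sigma_\delta(p-q)$ is bounded in $L^1(dq)$.

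If $b=e$ near zero, what remains is $-\delta^{-1}\int\phi\,e\cdot\nabla_pQ_\zeta$. If $b=Ay$ near zero, the first term integrates to zero in $q$, and what remains is $\delta^{-2}\int\phi\,Q_{A\zeta}$. By (B.1), each is $O(\Lambda)$. This proves (B.2).

### Part III – A pair with anisotropic stress

Identify vectors with complex numbers, and let $\partial$ and $\bar\partial$ be the usual complex derivatives. The complexified trace-free matrices act through
$$L_+=y\bar\partial,\qquad L_-=\bar y\partial,\qquad [L_+,L_-]=-i\partial_\vartheta,$$
where $\vartheta$ is the polar angle. Say that $\zeta$ has *order* $k$ if $-i\partial_\vartheta\zeta=k\zeta$. The operators $L_\pm$ change the order by $\pm2$. By rotational covariance, $M_\zeta$ is a multiple of the identity whenever $\zeta$ has order $k\ne\pm2$.

Choose a real radial $\beta\in\mathcal Z_3$ with $\|\beta\|=2$, and put $\zeta=\bar\partial^2\beta\otimes\beta$. This tensor has order two. For real solenoidal $g$,
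$$(\xi^\perp\otimes\xi^\perp):\nabla g=-\operatorname{Re}(\bar\xi^2\,\bar\partial g).$$
Plancherel's formula therefore gives $M_\zeta:\nabla g=\frac14\|\beta\|^2\bar\partial g=\bar\partial g$. Also
$$(\nabla w)\zeta=\bar\partial w\,L_-\zeta+\overline{\bar\partial w}\,L_+\zeta+i(\operatorname{curl}w)\,\zeta .$$

Part II applies to $L_+\zeta$ and $L_-\zeta$, which have orders four and zero. We have
$$4L_+\zeta=-i\partial_\vartheta(L_+\zeta),\qquad 2\zeta=L_+(L_-\zeta)-L_-(L_+\zeta).$$
Hence, in distributions,
$$Q_\zeta,\quad Q_{L_+\zeta},\quad\nabla_pQ_{L_-\zeta}\quad\text{are all }O(\Lambda\epsilon^{1/3}).\tag{B.3}$$

The last term of (B.1) is also small. Apply Lemma 2 to each bump in $w\cdot\nabla w$, with $\ell$ comparable to $\epsilon$ and layer thickness $\epsilon^2$. With an error $O(\epsilon^{1/5-s})$, this replaces $w\cdot\nabla w$ by eddies of total size $O(\log(1/\epsilon))$. It suffices to show that $DQ_\zeta[h]=O(\Lambda\epsilon^{1/3})$ in distributions for each such eddy $h$, normalized to size one. Fix a small $c_0>0$.

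- If $h$ has scale at least $c_0$, apply (B.3) to $w+th$ and take the coefficient of $t$.
- Otherwise $h$ lies within $Cc_0$ of a wall, and so is disjoint from $w$ and from all the probing eddies. For fields $w'$ supported away from $h$,
$$D\mathcal E(w')[h]=D^2W(w')[h,w'\cdot\nabla w'].$$
On those fields, $DW(\cdot)[h]$ therefore has the same approximate invariance as $W$, and the same $O(\Lambda)$ bounds. Parts I and II, and hence (B.3), apply to it.

Now use (B.1) with $\delta=1$. It shows that $\bar\partial g-Q_{L_-\zeta}\,\bar\partial w$ tends to zero in distributions, when first $n\to\infty$ and then $\epsilon\to0$.

For fixed $\epsilon$, the functions $Q_{L_-\zeta}$ are bounded uniformly in $n$; let $c_\epsilon$ be a weak-star limit point. Since $\nabla z^n\to0$ uniformly, we obtain
$$c_\epsilon\,\bar\partial u\to\bar\partial G(u),\qquad\nabla c_\epsilon\to0$$
in distributions on $X$. On each component, $c_\epsilon$ minus a suitable constant therefore tends to zero. It follows that $\bar\partial G=c\,\bar\partial u$ there for some constant $c$. We take $c=0$ if $u$ vanishes on that component.

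Applying $\partial$ gives $\Delta G=c\Delta u$. Taking the divergence gives $(\operatorname{Im}c)\,\Delta\operatorname{curl}u=0$. A nonzero compactly supported stream function is not biharmonic, so $c$ is real. The field $G-cu$ is then holomorphic and solenoidal, and hence is a rigid motion.

In the channel, periodicity excludes a rotation. In a plane or half-plane, (4) bounds the pairings of $G$ with the horizontal translates of a fixed bump, which again excludes a rotation. Thus $G-cu$ is constant on each component. ∎
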